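\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\RLP}{\mathrm{RLP}}
\newcommand{\Nb}{\mathcal N}

\begin{document}
\title{The generalized vertex cover problem and the strength of lifted rank inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pandey and Punnen observed that every rank inequality of the independent set problem lifts to a valid inequality for the generalized vertex cover problem (GVC). We determine what fraction of the gap between the linear programming bound and the optimum these inequalities close in the worst case. On $n$-vertex instances with supermodular edge costs, a class that contains weighted vertex cover, generalized independent set and max-cut, the answer is $\Theta(1/\sqrt{\log n})$. Odd cycle inequalities alone may close only $O(1/\log n)$ of the gap, and without supermodularity no positive fraction is guaranteed. As a consequence, Hall ratio $2+o(1/\sqrt{\log n})$ forces fractional chromatic number $2+o(1)$, while Hall ratio $2+\omega(1/\sqrt{\log n})$ allows it to be unbounded.
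\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph on $n\ge 2$ vertices, with a real cost $c_i$ at each vertex and real costs $q^0_{ij},q^1_{ij},q^2_{ij}$ at each edge. A set $U\subseteq V$ pays $c_i$ for each of its vertices and $q^r_{ij}$ for each edge with exactly $r$ ends in $U$. The \emph{generalized vertex cover problem} (GVC) of Hassin and Levin \cite{HL} asks for a set of least total cost $f(U)$. We call an instance \emph{supermodular} if
\[
q^0_{ij}-2q^1_{ij}+q^2_{ij}\ge 0\qquad\text{for all }(i,j)\in E.
\]
No sign condition is placed on $c$. This class contains the minimum weight vertex cover problem (MWVCP), the maximum weight independent set problem (MWISP) and max-cut. It also contains the two penalty versions studied in \cite{Hoch,HP}. As in \cite{PP}, these are denoted by GVC1-HB (where $c,q^0\ge0$ and $q^1=q^2=0$) and GVC2-HP (where $c\le 0\le q^2$ and $q^0=q^1=0$).

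Let $x_i$ indicate that $i$ is selected and $y_{ij}$ that both ends of $(i,j)$ are selected. Pandey and Punnen \cite[Lemma 3.5]{PP} showed that, for every subgraph $H$ of $G$ with independence number $\alpha(H)$,
\begin{equation}\label{rank}
\sum_{i\in V(H)}x_i-\sum_{(i,j)\in E(H)}y_{ij}\le\alpha(H)
\end{equation}
is valid. We call (\ref{rank}) a \emph{lifted rank inequality}. Their paper does not examine the strength of this family. We ask how much of the gap of the linear programming relaxation must disappear when all of its members are added.

Worst-case analysis of a family of valid inequalities goes back at least to Goemans \cite{Goe}. For ordinary rank inequalities, Coniglio and Gualandi \cite{CG} give a computational study. The closest general guarantees that we know use semidefinite programming and build on Arora, Rao and Vazirani \cite{ARV}. They are the $O(\sqrt{\log n})$-approximation for Min UnCut and Min 2CNF Deletion \cite{ACMM} and the $(2-\Omega(1/\sqrt{\log n}))$-approximation for vertex cover \cite{Kar}. These results start from a vector solution, which (\ref{rank}) does not provide.

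A related line of work compares the \emph{Hall ratio} $\rho(G)=\max_H|V(H)|/\alpha(H)$ with the \emph{fractional chromatic number} $\chi_f(G)=\max_w w(V)/\alpha_w(G)$. Here $w$ ranges over nonzero non-negative weights and $\alpha_w(G)$ is the largest weight of an independent set. Dvo\v r\'ak, Ossona de Mendez and Wu \cite{DOW} found graphs with $\rho\le18$ and unbounded $\chi_f$. Steiner \cite{St} showed that $\chi_f/\rho$ can be $(\log n)^{1-o(1)}$, and recorded Walczak's question whether $\chi_f$ is unbounded when $\rho\le2+\epsilon$. A recent preprint \cite{tiny} appears from its title to answer that question. We have not seen its full text, and we claim no priority for the qualitative statement.

In this paper we prove that the lifted rank inequalities close an $\Omega(1/\sqrt{\log n})$ fraction of the gap on \emph{every} supermodular instance (Theorem \ref{main}). This is our main result. We also construct instances of MWISP on which they close only $O(1/\sqrt{\log n})$ of it (Theorem \ref{tight}). The two theorems locate the threshold for $\epsilon$ in Walczak's question at $1/\sqrt{\log n}$. No complexity assumption is used.

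Section 2 presents the relaxations and reads their solutions as edge lengths. Section 3 finds large sets without short odd walks. Section 4 uses these sets in a rounding algorithm. Section 5 contains the worst-case instances and the consequences for vertex covers and the Hall ratio.

\section{Linear programming relaxations}

With the constant term of the objective retained, the relaxation of \cite{PP} is
\begin{align*}
\text{GVC-LP:\quad Minimize }\ & f(x,y,z)=\sum_{i\in V}c_ix_i+\sum_{(i,j)\in E}\left(q^0_{ij}z_{ij}+q^1_{ij}(1-y_{ij}-z_{ij})+q^2_{ij}y_{ij}\right)\\
\text{Subject to: }\ & z_{ij}=1-x_i-x_j+y_{ij},\quad y_{ij},z_{ij}\ge0,\quad\forall (i,j)\in E,\\
& y_{ij}\le x_i,\quad y_{ij}\le x_j,\quad\forall (i,j)\in E,\\
& 0\le x_i\le1,\quad\forall i\in V.
\end{align*}
Adding (\ref{rank}) for all subgraphs $H$, induced or not, gives GVC-RLP. The optimal values of GVC-LP, GVC-RLP and GVC are denoted by $\LP\le\RLP\le\OPT$.

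Without supermodularity the new inequalities may be useless. Take a triangle with $c=0$, with costs $(q^0,q^1,q^2)=(0,1,0)$ on the edges $(1,2)$ and $(1,3)$, and with costs $(1,0,1)$ on $(2,3)$. Then $\OPT=1$. The point $x\equiv\frac12$, $y_{12}=y_{13}=\frac12$, $y_{23}=0$ satisfies (\ref{rank}), so $\LP=\RLP=0$.

Until the end of Section 4, fix a feasible solution $(x,y,z)$ of GVC-RLP. Define
\[
b_i=x_i-\tfrac12,\qquad \ell_{ij}=y_{ij}+z_{ij}.
\]
Then
\begin{equation}\label{yz}
2y_{ij}=\ell_{ij}+b_i+b_j,\qquad 2z_{ij}=\ell_{ij}-b_i-b_j,\qquad |b_i+b_j|\le\ell_{ij},
\end{equation}
and (\ref{rank}) becomes
\begin{equation}\label{rank2}
\alpha(H)\ge\frac{|V(H)|}2-\frac12\sum_{e\in E(H)}\ell_e+\sum_{i\in V(H)}\left(1-\frac{\deg_H(i)}2\right)b_i.
\end{equation}
The \emph{length} of a walk is measured by $\ell$. Its \emph{parity} is that of its number of edges.

We make no attempt to optimize constants. Put $R=1/2000$ and $\kappa=2^{2500}$. Let $L=\lceil C_0\sqrt{\ln n}\,\rceil$, where the absolute constant $C_0$ is so large that, for all $n\ge2$,
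\begin{equation}\label{L}
L\ge16\sqrt{2\ln(4n)}\qquad\text{and}\qquad 2^{L/2}\ge10^7\kappa L\log_2(4n).
\end{equation}
Put $\Delta=R/L$. A set $B$ is \emph{$\Delta$-independent} in a graph if no odd walk of length at most $\Delta$ in that graph has both ends in $B$.

Let $G_0$ be the subgraph induced by $\{i:|b_i|\le R\}$. We write $\Nb_r(S)$ for the set of vertices within distance $r$ of $S$ in $G_0$. An \emph{$r$-ball} is a set $\Nb_r(\{v\})$.

\begin{observation}\label{parity}
Every odd closed walk has length at least $1$. A walk of length less than $1$ between distinct vertices contains a path with the same ends and the same parity. A ball of radius at most $2R$ is the union of two sets that are $\Delta$-independent in $G_0$.
\end{observation}
\begin{proof}
An odd closed walk contains an odd cycle, and (\ref{rank2}) says that this cycle has length at least $1$. For the second claim, repeatedly remove closed subwalks, all of which are even. For the third, split the ball by the parity of a shortest path to its centre and use $4R+\Delta<1$.
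\end{proof}

A \emph{spine} is an even path in $G_0$ of length at most $2R$, possibly a single vertex. Its \emph{ports} are the vertices an even number of edges from its ends. Given disjoint spines, a \emph{link} is an odd path in $G_0$ of length at most $12R$ that joins ports of two different spines and whose interior avoids all spines. The next lemma uses the familiar effect of odd subdivision and vertex stretching on the independence number; see \cite{LT} for these operations.

\begin{lem}\label{fold}
Take $N$ disjoint spines and at most $35N$ links that have disjoint interiors and join distinct pairs of spines. Let $Q$ be the graph with the spines as vertices and the links as edges. Then $\alpha(Q)\ge N/3$.
\end{lem}
\begin{proof}
Let $H$ be the union of the spines and links, and let $I$ be a maximum independent set of $H$. A spine with $2r+1$ vertices contains at most $r+1$ vertices of $I$, with equality only if all its ports are in $I$. Let $S$ be the set of spines for which equality holds. A link with $2r$ interior vertices has at most $r$ of them in $I$, and at most $r-1$ if both its ends are in $I$. Hence
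\[
\alpha(H)-\frac{|V(H)|-N}2\le|S|-|E(Q[S])|\le\alpha(Q).
\]
The total length of $H$ is at most $422RN$. Each spine contributes $1$ to $\sum_i|1-\deg_H(i)/2|$, and adding a link changes this sum by at most $1$. So (\ref{rank2}) gives $\alpha(Q)\ge N/2-211RN-36RN\ge N/3$.
\end{proof}

\section{Sets without short odd walks}

We show that $G_0$ has a $\Delta$-independent set carrying a constant fraction of any non-negative vertex weight $w$. The plan is to add links greedily, so that each one destroys a constant fraction of the large independent sets of $Q$. By Lemma \ref{fold} the process stops early. The surviving independent sets then supply vectors, which take the place of a semidefinite solution.

The first lemma rounds these vectors. It plays the role of the structure theorem of \cite{ARV}, and its proof combines Gaussian projection with randomly shifted distances in the manner of \cite{MPX}.

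\begin{lem}\label{gauss}
Let $G'$ be a subgraph of $G_0$ and let $A\subseteq V(G')$. Suppose that each $s\in A$ has a number $p(s)\in\{0,1\}$ and an event $\mathcal E_s$ of probability at least $1/5$ in a common finite probability space. Suppose that $\Pr[\mathcal E_s\cap\mathcal E_{s'}]\le1/50$ whenever $G'$ has a walk from $s$ to $s'$ of length at most $8R$ whose number of edges plus $p(s)+p(s')$ is odd. Then every set $U$ of vertices within distance $R$ of $A$ in $G'$ contains a set of weight at least $w(U)/8$ that is $\Delta$-independent in $G'$.
\end{lem}
\begin{proof}
Let $u_s$ be the indicator of $\mathcal E_s$, viewed in the Euclidean space of random variables with inner product $\langle u,u'\rangle=\mathbb E[uu']$. Let $g$ be a standard Gaussian vector in this space and put $t=\sqrt{2\ln(4n)}$. For $\sigma\in\{0,1\}$, let $d_\sigma(v,s)$ be the least length of a walk in $G'$ from $v$ to $s$ whose number of edges plus $p(s)$ has parity $\sigma$. It is $\infty$ if there is no such walk. Define
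\[
\Phi_\sigma(v)=\max_{s\in A}\left(\langle g,u_s\rangle-\frac tR\,d_\sigma(v,s)\right),\qquad
B_\sigma=\left\{v\in U:\Phi_\sigma(v)>\Phi_{1-\sigma}(v)+\tfrac1{16}\right\}.
\]
Suppose that $v,v'\in B_\sigma$ are joined by an odd walk of length at most $\Delta$. Since $t\Delta/R\le1/16$, we have $\Phi_{1-\sigma}(v)\ge\Phi_\sigma(v')-1/16$, and so $\Phi_\sigma(v)>\Phi_\sigma(v')$. The reverse inequality holds by symmetry, a contradiction. Thus $B_0$ and $B_1$ are $\Delta$-independent in $G'$. It remains to show that each $v\in U$ lies in $B_0\cup B_1$ with probability at least $1/4$.

Let $S_\sigma=\{s:d_\sigma(v,s)\le4R\}$. Since $\|u_s\|\le1$, with probability at least $1-2ne^{-t^2/2}=1/2$ we have $|\langle g,u_s\rangle|\le t$ for all $s$. Suppose that this happens and $v\notin B_0\cup B_1$. The larger of $\Phi_0(v),\Phi_1(v)$ is at least $-2t$, so both exceed $-3t$. Hence $S_0$ and $S_1$ are nonempty and $\Phi_\sigma(v)$ is attained in $S_\sigma$. It follows that $|h(g)|\le1/16$, where $h(g)$ denotes $\Phi_0(v)-\Phi_1(v)$ with the two maxima restricted to $S_0$ and $S_1$.

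Let $u$ and $u'$ lie in the convex hulls of $\{u_s:s\in S_0\}$ and $\{u_s:s\in S_1\}$, respectively. Both have mean, and hence norm, at least $1/5$. By hypothesis $\langle u,u'\rangle\le1/50$. Thus $\|u-u'\|\ge1/5$. There is therefore a unit vector $a$ with $\langle a,u_s-u_{s'}\rangle\ge1/5$ for all $s\in S_0$ and $s'\in S_1$. Consequently $h(g+ra)\ge h(g)+r/5$ for $r\ge0$, and every line parallel to $a$ meets $\{|h|\le1/16\}$ in an interval of length at most $5/8$. This set has Gaussian measure at most $5/(8\sqrt{2\pi})<1/4$, which completes the proof.
\end{proof}

The second lemma will produce the spines.

\begin{lem}\label{comb}
Let $\Lambda>0$. Consider a rooted tree in $G_0$ of weight at least $\kappa\Lambda$, in which every path from the root has length at most $2R$ and weight at most $\Lambda$. The tree contains a spine and $1200$ disjoint vertex sets, called \emph{arms}, each of weight at least $\Lambda$. Each arm avoids the spine and is a union of full subtrees rooted at children of ports.
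\end{lem}
\begin{proof}
Follow a path $v_0,v_1,\dots,v_r$ from the root to a leaf, always entering the heaviest child subtree. Call the other child subtrees of $v_i$ its \emph{side trees}. A side tree is \emph{large} if its weight is at least $\Lambda$, and \emph{small} otherwise.

If there are at least $2400$ large side trees, then $1200$ of them hang from indices of one parity. If the small side trees weigh at least $4800\Lambda$ in total, then half of this weight hangs from indices of one parity. It can be grouped greedily into $1200$ sets with weights in $[\Lambda,2\Lambda)$. In both cases the subpath between the first and last index of that parity is the required spine.

Suppose that neither case occurs. Let $a_i$ be the number of large side trees of $v_i$, let $s_i$ be the weight of its small side trees, and let $W_i$ be the weight of its subtree, with $W_{r+1}=0$. Then $W_i\le(1+a_i)W_{i+1}+w(v_i)+s_i$. Hence $W_0\le2^{2400}\cdot4801\Lambda<\kappa\Lambda$, a contradiction.
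\end{proof}

Call $B$ a \emph{piece} if it is $\Delta$-independent in $G_0$ and $0<w(\Nb_\Delta(B))\le24\,w(B)$.

\begin{lem}\label{piece}
Suppose that $w(V(G_0))\le1$ and that every $R$-ball has weight at most $\mu$. If the union of some $m$ balls of radius $2R$ has weight $W\ge\max\{2^{L/2}m\mu,\,2^{-L/2}\}$, then a piece exists.
\end{lem}
\begin{proof}
A path $P$ of length at most $12R$ is covered by $25$ balls of radius $R/2$. Since $2\Delta\le R/2$,
\begin{equation}\label{pathweight}
w(\Nb_{2\Delta}(P))\le25\mu .
\end{equation}

\emph{Spines and sources.} We may assume that the $m$ centres are distinct. Span the union of the balls by a shortest path forest rooted at the centres. Trees of weight less than $W/(2m)$ carry less than $W/2$ in total. The weights of the other trees fall into at most $\log_2(4n)$ ranges $[T,2T)$ with $T\ge W/(2m)$. One range therefore contains $N$ trees with $NT\ge W/(4\log_2(4n))$. Put $\Lambda=T/\kappa$. By (\ref{L}),
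\begin{equation}\label{Lambda}
\Lambda\ge10^6L\mu\qquad\text{and}\qquad N\Lambda\ge2^{-L}.
\end{equation}
By (\ref{pathweight}), Lemma \ref{comb} applies to each of these $N$ trees. In each arm choose a set of \emph{sources} of total weight in $[\Lambda,2\Lambda]$. The \emph{route} of a source is the tree path from it to the port from which its subtree hangs, with that port omitted. A route stays inside its arm, and so avoids all spines.

\emph{Congestion.} Put $\lambda=\Lambda/(13L)$. Call a vertex $v$ \emph{congested} if the sources whose routes meet the $\Delta$-ball around $v$ have total weight more than $\lambda$. Let $Y_0$ be the set of congested vertices. Each vertex of $\Nb_\Delta(Y_0)$ is within distance $2\Delta$ of the routes of sources of total weight more than $\lambda$. All sources together weigh at most $2400N\Lambda$. Double counting and (\ref{pathweight}) give
\begin{equation}\label{cong}
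w(\Nb_\Delta(Y_0))\le\frac{2400N\Lambda\cdot25\mu}{\lambda}=780000\,LN\mu .
\end{equation}

A link is \emph{admissible} if all its congested interior vertices lie in the union of two arms. Such a link meets the routes of sources of total weight at most $5\Lambda$. Indeed, the two arms account for at most $4\Lambda$. The uncongested vertices of the link are covered by at most $12L+1\le13L$ balls of radius $\Delta$ with uncongested centres, and these account for at most $13L\lambda=\Lambda$.

\emph{Choice of links.} Start with no links, and let $Q$ be as in Lemma \ref{fold}. Let $\mathcal I$ be the current family of independent sets of $Q$ of size at least $N/3$, and let $I$ be uniform on $\mathcal I$. As long as possible, add an admissible link whose interior avoids the earlier links and which joins spines $P,P'$ with $\Pr[P,P'\in I]>1/50$. Such spines have not been joined before. After $j\le35N$ steps, Lemma \ref{fold} gives
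\[
1\le|\mathcal I|\le2^N(49/50)^j .
\]
Since $2(49/50)^{35}<1$, the process stops after fewer than $35N$ steps. From now on, $I$ refers to the final family.

Let $Y$ consist of $Y_0$ and all vertices of the spines and links. Put $X=\Nb_\Delta(Y)$ and $G'=G_0-Y$. By (\ref{pathweight}), (\ref{Lambda}) and (\ref{cong}),
\[
w(X)\le780000\,LN\mu+900N\mu\le N\Lambda .
\]
Call a spine $P$ \emph{good} if $\Pr[P\in I]\ge1/5$. Since $|I|\ge N/3$, at least $N/6$ spines are good. Let $A$ be the set of sources that belong to good spines, lie outside $X$, and have routes avoiding all links. Then
\[
w(A)\ge 200N\Lambda-N\Lambda-175N\Lambda\ge N\Lambda .
\]

\emph{Application of Lemma \ref{gauss}.} For $s\in A$, let $p(s)$ be the parity of the tree path from $s$ to its port. Let $\mathcal E_s$ be the event that the spine of $s$ is in $I$. Consider a walk in $G'$ between $s,s'\in A$ as in Lemma \ref{gauss}. Extending it along the two routes gives an odd walk of length at most $12R$ between ports. Its inner vertices avoid all spines and links, and the congested ones lie in the arms of $s$ and $s'$.

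If the two ports were on the same spine, we would obtain an odd closed walk of length at most $14R<1$. So the spines differ, and by Observation \ref{parity} the walk contains an admissible link whose interior avoids the chosen links. As the process has stopped, $\Pr[\mathcal E_s\cap\mathcal E_{s'}]\le1/50$. Thus Lemma \ref{gauss} applies.

We finish by ball growing, as in \cite{LR}. Let $U_j$ be the set of vertices outside $X$ that are within distance $j\Delta$ of $A$ in $G'$. Since $w(U_0)\ge2^{-L}$ and $w(U_L)\le1$, some $j<L$ satisfies $w(U_{j+1})\le2w(U_j)$. Lemma \ref{gauss} gives $B\subseteq U_j$ that is $\Delta$-independent in $G'$, with $w(B)\ge w(U_j)/8>0$.

Because $B$ avoids $X$, no walk in $G_0$ of length at most $\Delta$ from $B$ meets $Y$. Hence $B$ is $\Delta$-independent in $G_0$, and $\Nb_\Delta(B)\subseteq U_{j+1}\cup X$. Finally $w(X)\le N\Lambda\le w(U_j)$, so $w(\Nb_\Delta(B))\le3w(U_j)\le24w(B)$.
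\end{proof}

\begin{thm}\label{dist}
There is a probability distribution on the $\Delta$-independent sets of $G_0$ under which every vertex of $G_0$ is included with probability at least $1/48$.
\end{thm}
\begin{proof}
By the minimax theorem it suffices, given weights $w\ge0$ of total $1$, to find a $\Delta$-independent set of weight at least $1/48$. We repeatedly set weights to zero, leaving the graph unchanged. To \emph{collect} a piece $B$ is to drop its vertices of weight zero, add the remaining set to the output, and set the weights in the $\Delta$-neighbourhood of that set to zero. Collected sets are at distance more than $\Delta$ from one another, so the output is $\Delta$-independent.

There are $\lceil\log_2(4n)\rceil$ phases, with $\mu=1,\frac12,\frac14,\dots$. At the start of a phase every $R$-ball has weight at most $\mu$. The phase has three steps.
\begin{enumerate}
\item While the hypothesis of Lemma \ref{piece} holds, collect a piece.
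\item While some $2R$-ball has weight at least $2^{L/2}\mu$, set its weights to zero. Less than $2^{-L/2}$ is lost in this step, since otherwise these balls would have allowed Step 1 to continue.
\item While some $R$-ball has weight more than $\mu/2$, enlarge its radius in $L$ increments of $\Delta$. The last ball has weight less than $2^{L/2}\mu$, so some increment at most doubles the weight. Split the ball before that increment as in Observation \ref{parity}. The heavier part is a piece; collect it.
\end{enumerate}
Each iteration sets a positive weight to zero, so the steps terminate. At the end every vertex has weight at most $1/(4n)$. By (\ref{L}), the total loss in Step 2 over all phases is at most $1/4$. Hence collecting pieces removed weight at least $1/2$, and the output has weight at least $1/48$.
\end{proof}

\section{The rounding algorithm}

Let $B$ be $\Delta$-independent in $G_0$, and put $B'=\{i\in B:|b_i|\le\Delta\}$. By (\ref{yz}), a walk in $G$ of length at most $\Delta$ from $B'$ visits only vertices with $|b_i|\le2\Delta\le R$. So $B'$ is $\Delta$-independent in $G$. Let $d_0(i)$ and $d_1(i)$ be the least lengths of an even and an odd walk in $G$ from $i$ to $B'$, and define
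\[
\phi^B_i=\tfrac12\max\{\Delta-d_0(i),0\}-\tfrac12\max\{\Delta-d_1(i),0\}.
\]
Then $|\phi^B_i|\le\Delta/2$ for all $i$, and $\phi^B_i=\Delta/2$ on $B'$. For an edge $(i,j)$ we have $d_\sigma(i)\le d_{1-\sigma}(j)+\ell_{ij}$, and the same with $i$ and $j$ exchanged. Therefore $|\phi^B_i+\phi^B_j|\le\ell_{ij}$.

The algorithm uses repeated random thresholds, a device of Kleinberg and Tardos \cite{KT}. It serves as an existence proof, and we make no claim about its running time.

\begin{algorithm}[H]
\caption{Rounding a solution of GVC-RLP}\label{alg}
\begin{algorithmic}[1]
\While{some vertex has no value}
\State Draw independently $B$ from Theorem \ref{dist}, a uniform sign $\eta$, and a uniform $\theta\in(0,\Delta/2)$.
\State Put $\psi_i=b_i+\eta\phi^B_i$ for all $i\in V$.
\State For each $i$ with no value, set $x^*_i=1$ if $\psi_i>\theta$ and $x^*_i=0$ if $\psi_i<-\theta$.
\EndWhile
\State Output $x^*$, together with $y^*_{ij}=x^*_ix^*_j$ and $z^*_{ij}=(1-x^*_i)(1-x^*_j)$.
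\end{algorithmic}
\end{algorithm}

\begin{lem}\label{round}
Let $\Gamma=768/\Delta=O(\sqrt{\log n})$. The output of Algorithm \ref{alg} satisfies
\[
\mathbb E[x^*_i]\le\Gamma x_i,\qquad\mathbb E[1-x^*_i]\le\Gamma(1-x_i),\qquad\mathbb E[y^*_{ij}]\le\Gamma y_{ij},\qquad\mathbb E[z^*_{ij}]\le\Gamma z_{ij}.
\]
\end{lem}
\begin{proof}
If $|b_i|>\Delta$, then $x_i$ is rounded to the nearer integer in the first round. Otherwise $x_i$ and $1-x_i$ are both at least $1/4$. This proves the first two bounds.

A vertex with $|b_i|\le\Delta$ has $|\psi_i|\ge\Delta/2$ whenever $i\in B$ and $\eta b_i\ge0$. So in each round, every vertex without a value receives one with probability at least $1/96$. For an edge $(i,j)$, the expected number of rounds that start with neither end assigned is thus at most $96$.

By (\ref{yz}), in every round
\[
-2z_{ij}\le\psi_i+\psi_j\le2y_{ij}.
\]
If $y^*_{ij}=1$, then in the first round that assigns an end, one end receives $1$ and neither receives $0$. This requires $-\psi_j\le\theta<\psi_i$ or $-\psi_i\le\theta<\psi_j$. Whatever happened in earlier rounds, this event has probability at most $8y_{ij}/\Delta$. Summing over rounds gives the third bound. The fourth is symmetric.
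\end{proof}

\begin{thm}\label{main}
There is an absolute constant $C$ such that every supermodular instance of GVC on $n$ vertices satisfies
\[
\OPT-\LP\le C\sqrt{\log n}\;(\RLP-\LP).
\]
\end{thm}
\begin{proof}
After $z$ is eliminated, the coefficient of $y_{ij}$ in the objective is $q^0_{ij}-2q^1_{ij}+q^2_{ij}\ge0$. For fixed $x$, the choice $y_{ij}=\max\{0,x_i+x_j-1\}$ is therefore optimal even without the constraints $y_{ij}\le x_i$ and $y_{ij}\le x_j$, and it satisfies them. Dropping these constraints does not change $\LP$.

Linear programming duality now gives non-negative multipliers such that
\[
f(x,y,z)-\LP=\sum_{i\in V}\left(\pi_ix_i+\pi'_i(1-x_i)\right)+\sum_{(i,j)\in E}\left(\nu_{ij}y_{ij}+\nu'_{ij}z_{ij}\right)
\]
whenever $z_{ij}=1-x_i-x_j+y_{ij}$ for all edges. This is the roof duality representation of \cite{HHS}. Apply Algorithm \ref{alg} to an optimal solution of GVC-RLP. By Lemma \ref{round},
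\[
\OPT-\LP\le\mathbb E[f(x^*,y^*,z^*)]-\LP\le\Gamma(\RLP-\LP).\qedhere
\]
\end{proof}

\section{Worst-case instances}

Given weights $0\le w_i\le1$, we write MWISP as the instance of GVC2-HP with $c_i=-w_i$ and $q^2_{ij}=1$.

\begin{lem}\label{mwis}
If $G$ has an edge, this instance satisfies
\[
\OPT-\LP\ge\frac{w(V)}2-\alpha_w(G)\qquad\text{and}\qquad\RLP-\LP\le\left(\frac12-\frac1{\rho(G)}\right)w(V).
\]
\end{lem}
\begin{proof}
We may take $y_{ij}=\max\{0,x_i+x_j-1\}$. If $y_{ij}>0$, lowering $x_i$ by $y_{ij}$ does not increase the objective. So we may assume $y=0$ in both GVC and GVC-LP. In particular $\OPT=-\alpha_w(G)$. The point $x\equiv\frac12$ gives $\LP\le-w(V)/2$, which proves the first bound.

The polytope $\{x\in[0,1]^V:x_i+x_j\le1\ \forall(i,j)\in E\}$ has half-integral extreme points \cite{NT}. Take an optimal one and replace each entry $\frac12$ by $1/\rho(G)\le\frac12$. Let $V_1$ and $V_{1/2}$ be the sets of vertices whose entries were $1$ and $\frac12$. All neighbours of $V_1$ have entry $0$. Hence, for every subgraph $H$, the new point satisfies
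\[
\sum_{i\in V(H)}x_i\le|V_1\cap V(H)|+\alpha\big(H[V_{1/2}\cap V(H)]\big)\le\alpha(H).
\]
With $y=0$ it is feasible for GVC-RLP, which proves the second bound.
\end{proof}

A similar argument applies to the odd cycle inequalities alone. Take unit weights on a graph with girth $\gamma=\Omega(\log n)$ and $\alpha(G)\le n/3$ \cite{Erd}, and replace $\frac12$ by $\frac12-\frac1{2\gamma}$. This shows that they may close only $O(1/\log n)$ of the gap.

Our construction has two ingredients. One is a random graph with layers of very different sizes, an idea used in \cite{PRS,DOW,St}. The other is a graph joining nearly antipodal points of a cube, as in the vertex cover examples of \cite{KG}. We give each layer its own block of coordinates, on which its edges to larger layers are exactly antipodal.

\begin{thm}\label{constr}
For every integer $k\ge2$ and every $\epsilon\in(0,1)$, there is a graph $G$ with $\log|V|=O(k^5\epsilon^{-2}\log k)$ and weights $0<w_i\le1$ such that $\rho(G)\le2/(1-\epsilon)$ and $\alpha_w(G)\le2w(V)/k$.
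\end{thm}
\begin{proof}
Put
\[
\delta=\frac1{2k^2},\quad\beta=\frac{\epsilon}{16k},\quad d=\left\lceil\frac{2k\ln(1/\delta)}{\beta^2}\right\rceil,\quad K=k2^{kd},\quad M=K^4,\quad D=\frac3{\delta^2}.
\]
Note that $K\ge D$ and $K\ge2/\epsilon$.

\emph{The base graph.} Write $u\in\{0,1\}^{kd}$ as $k$ blocks $u^1,\dots,u^k$ of $d$ bits each, and let $\bar u$ be its complement. The graph $F$ has the $K$ vertices $(i,u)$ with $1\le i\le k$. For $i<j$, join $(i,u)$ to $(j,v)$ if $v^i=\bar u^i$ and the Hamming distance between $v$ and $\bar u$ is at most $\beta d$. We claim that $\alpha(F)\le3K/(2k)$.

A $1$-Lipschitz function on $\{0,1\}^r$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-2t^2/r}$ \cite{McD}. Apply this to the distance from a set. It follows that two sets of density at least $\delta$ are within distance $\sqrt{2r\ln(1/\delta)}$, which is at most $\beta d$ when $r\le kd$.

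Let $J$ be independent in $F$, and put $J_i=\{u:(i,u)\in J\}$. Call the section $J_i(l,a)=\{u\in J_i:u^l=a\}$ \emph{thin} if its density in the subcube $\{u:u^l=a\}$ is less than $\delta$. Let $A_i$ be the set of $a$ for which $J_i(i,a)$ is not thin, and let $a_i$ be its density in $\{0,1\}^d$.

Suppose that $v\in J_j$ lies in no thin section of $J_j$. Then $v^j\in A_j$. Moreover $\bar v^i\notin A_i$ for each $i<j$. Otherwise $J_j(i,v^i)$ and $\{\bar u:u\in J_i(i,\bar v^i)\}$ would both have density at least $\delta$ in the same subcube, and $J$ would contain an edge. So $J_j$ has density at most $k\delta+a_j\prod_{i<j}(1-a_i)$. These bounds sum to at most $k^2\delta+1=3/2$, which proves the claim.

\emph{The random graph.} Replace $(i,u)$ by a \emph{cloud} of $M^i$ vertices, each of weight $M^{-i}$. These vertices have \emph{layer} $i$ and \emph{label} $u$. Thus $w(V)=K$ and $|V|\le KM^k$, which gives the size bound. If $(i,u)$ and $(j,v)$ are adjacent in $F$ and $i<j$, include each edge between their clouds independently with probability $D/M^i$. With positive probability both of the following hold.
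\begin{itemize}
\item[(a)] Any two subsets of density at least $\delta$ in adjacent clouds are joined by an edge.
\item[(b)] For $0\le l<k$, any $s\le M^{l+1/2}$ vertices in layers greater than $l$ span at most $8ks$ edges.
\end{itemize}
Indeed, (a) fails for a given pair of clouds with probability at most $4^{M^j}e^{-3M^j}\le e^{-M}$, and $K^2e^{-M}<1/2$. For given $l$ and $s\ge1$, (b) fails with probability at most
\[
|V|^s\left(\frac{es}{16k}\cdot\frac D{M^{l+1}}\right)^{8ks}\le\left(KM^k\cdot M^{-2k}\right)^s\le M^{-s}.
\]
The sum over $l$ and $s$ is at most $k/(M-1)<1/2$. Fix a graph $G$ satisfying (a) and (b).

By (a), the clouds in which an independent set of $G$ has density at least $\delta$ form an independent set of $F$. Hence $\alpha_w(G)\le\alpha(F)+\delta K\le2K/k$.

\emph{The Hall ratio.} Let $S\subseteq V$ be nonempty, and choose $l\in\{0,\dots,k\}$ with $M^{l-1/2}<|S|\le M^{l+1/2}$. Delete from $S$ the vertices in layers less than $l$. There are at most $KM^{l-1}\le|S|/K\le\epsilon|S|/2$ of them.

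Choose a uniformly random coordinate in block $\max\{l,1\}$, and colour each remaining vertex by that bit of its label. Every remaining edge that meets layer $l$ has ends of different colours. By (b) there are at most $8k|S|$ other edges, and each is monochromatic with probability at most $\beta$. For some coordinate, at most $\epsilon|S|/2$ edges are therefore monochromatic. Deleting one end of each leaves a bipartite graph, so $\alpha(G[S])\ge(1-\epsilon)|S|/2$.
\end{proof}

\begin{thm}\label{tight}
There is an absolute constant $C'$ such that, for all sufficiently large $n$, some instance of MWISP on $n$ vertices has $\OPT>\LP$ and
\[
\RLP-\LP\le\frac{C'}{\sqrt{\log n}}\,(\OPT-\LP).
\]
\end{thm}
\begin{proof}
Apply Theorem \ref{constr} with $k=8$ and $\epsilon=C'/(2\sqrt{\log n})$. If $C'$ is large enough, the graph has at most $n$ vertices. Add isolated vertices of weight zero to reach $n$. Lemma \ref{mwis} gives $\OPT-\LP\ge w(V)/4$ and $\RLP-\LP\le\epsilon w(V)/2$.
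\end{proof}

\subsection{Vertex covers and the Hall ratio}

Replacing $x$ by $1-x$ exchanges $y$ and $z$ and preserves supermodularity. Theorems \ref{main} and \ref{tight} therefore also hold, with MWVCP in place of MWISP, for the covering inequalities
\begin{equation}\label{cover}
\sum_{i\in V(H)}x_i+\sum_{(i,j)\in E(H)}z_{ij}\ge|V(H)|-\alpha(H).
\end{equation}

\begin{cor}\label{gap}
On $n$-vertex instances of GVC1-HB, the worst ratio between the optimum and the value of GVC-LP with all inequalities (\ref{cover}) added lies between $2-O((\log n)^{-1/8})$ and $2-\Omega((\log n)^{-1/2})$.
\end{cor}
\begin{proof}
Rounding up a half-integral optimal solution gives $\OPT\le2\LP$ for GVC1-HB \cite{Hoch,HL}. By the covering form of Theorem \ref{main}, the strengthened value is at least $\LP+(\OPT-\LP)/\Gamma\ge(1+1/\Gamma)\OPT/2$.

For the lower bound, use Theorem \ref{constr} with $\epsilon=1/k$, so that $\log|V|=O(k^8)$. Take $c=w$ and $q^0\equiv1$. The optimum is at least $(1-2/k)w(V)$, while $x\equiv(1+\epsilon)/2$, $z=0$ satisfies (\ref{cover}). The ratio is at least $2-6/k$.
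\end{proof}

\begin{cor}
Every $n$-vertex graph with an edge satisfies
\[
\frac12-\frac1{\chi_f(G)}\le C\sqrt{\log n}\left(\frac12-\frac1{\rho(G)}\right).
\]
For $\epsilon_n\ge0$, the largest fractional chromatic number of an $n$-vertex graph with $\rho(G)\le2+\epsilon_n$ tends to $2$ if $\epsilon_n\sqrt{\log n}\to0$, and to infinity if $\epsilon_n\sqrt{\log n}\to\infty$.
\end{cor}
\begin{proof}
Apply Theorem \ref{main} and Lemma \ref{mwis} to weights with $\alpha_w(G)=w(V)/\chi_f(G)$. This gives the inequality and the first limit. For the second, apply Theorem \ref{constr} with $\epsilon=\min\{\epsilon_n,1\}/3$ and with $k$ tending to infinity slowly enough, and add isolated vertices.
\end{proof}

\section{Conclusion}

On supermodular instances of GVC, the worst-case fraction of the gap closed by the lifted rank inequalities is $\Theta(1/\sqrt{\log n})$. The guarantee uses only odd cycles and the sparse subgraphs of Lemma \ref{fold}, and all the remaining subgraphs together improve it by at most a constant factor. Two questions remain open. One is the correct exponent of $\log n$ in Corollary \ref{gap}. The other is whether a subfamily of (\ref{rank}) that can be separated in polynomial time gives the same guarantee.

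\end{document}
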